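# Horizon-Optimal Regret in Polynomial Time for Adversarial MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) with adversarial losses, bandit feedback, $A$ actions, and an arbitrary state space. Every policy has a Q-function that is linear in known $d$-dimensional features, and a simulator is available. For $K$ episodes of length $H$, the best known regret bound is $\widetilde O(H^3\sqrt{dK})$ (Dai et al., 2023). It holds in expectation and uses a number of simulator calls exponential in $H$. We give a polynomial-time algorithm whose regret is $O(H\sqrt{dK\log(dHA/\delta)})$ with probability $1-\delta$, even against an adaptive adversary. A lower bound shows that this is optimal in $H$, $d$, and $K$ up to logarithmic factors. When $dH\le A\le 2^d$, our bounds determine the minimax expected regret up to an absolute constant. The algorithm replaces each layer by polynomially many sampled state-action pairs, runs exponential weights on them, and turns the weights into a mixture of policies with approximately the same feature moments.

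## 1 Introduction

Adversarial MDPs model sequential decision problems whose losses change from one episode to the next. When the state space is large, a standard assumption is that the Q-function of every policy is linear in known features. Such *linear-Q MDPs* generalize linear MDPs: neither the transition nor the one-step loss has to be linear in the features.

Luo et al. (2021) studied this model with bandit feedback and a simulator, and proved $\widetilde O(d^{2/3}H^2K^{2/3})$ regret. Dai et al. (2023) improved the bound to $\widetilde O(H^3\sqrt{dK})$, which is optimal in $d$ and $K$. However, its horizon dependence is $H^2$ times worse than that of tabular MDPs with known transitions (Zimin and Neu, 2013). Both works also compute their bonuses by a recursion whose cost is exponential in $H$. This leads to the following question:

***What is the optimal horizon dependence in adversarial linear-Q MDPs with a simulator, and can a polynomial-time algorithm attain it?***

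**Table 1.** Our results and the closest earlier ones, all under bandit feedback. The lower bound is displayed for $A\le 2^d$ and $K\ge d\log A$.

| Work | Setting | Simulator | Polynomial time | Regret |
|---|---|---|---|---|
| Luo et al. (2021) | Linear-Q | Yes | No | $\widetilde O(d^{2/3}H^2K^{2/3})$ |
| Dai et al. (2023) | Linear-Q | Yes | No | $\widetilde O(H^3\sqrt{dK})$ |
| **Theorem 5.1** | Linear-Q | Yes | **Yes** | $O(H\sqrt{dK\log(dHA)})$ |
| **Theorem 6.1** | Linear-Q | Yes | – | $\Omega(H\sqrt{dK\log A})$ |
| Sherman et al. (2023) | Linear MDP | Yes | Yes | $\widetilde O(\mathrm{poly}(d,H)K^{2/3})$ |
| Liu et al. (2026) | Linear MDP | No | Yes | $\widetilde O(d^5H^{9/2}\sqrt K)$ |
| Kulkarni et al. (2026) | Linear MDP | No | Yes | $\widetilde O(d^3H^4\sqrt K)$ |

We show that the optimal dependence is linear and is attained in polynomial time. Under the assumptions of Dai et al. (2023), our bound saves a factor of $H^2$. It has no lower-order term and no $\log K$ factor, and it holds with high probability against an adaptive adversary.

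Policy optimization estimates Q-values, whose range is $H$. We instead estimate one-step losses and regularize the occupancy measure of each layer. This requires two ingredients.

First, the occupancy measure of the comparator must have small relative entropy with respect to a known distribution. We show that every policy can be replaced, at negligible cost, by one that is covered by a distribution built with the simulator. Polynomially many samples from this distribution, which we call *landmarks*, then represent all such policies at once (Section 3).

Second, weights on landmarks must be turned into policies. This calls for planning with costs whose Q-functions are not linear. We give a polynomial-time planner for arbitrary bounded costs that competes with the covered policies, which is all we need (Section 4).

### 1.1 Related Work

**Adversarial MDPs.** Zimin and Neu (2013) run entropic mirror descent over occupancy measures in tabular MDPs with known transitions. Neu and Olkhovskaya (2021) extend this to linear MDPs with known transitions and an exploratory policy. Our online update follows the same principle.

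Without a simulator, $\sqrt K$ regret in linear MDPs was obtained inefficiently by Liu et al. (2024), and efficiently by Liu et al. (2026) and Kulkarni et al. (2026). Those results use weaker access and a stronger model. The rate proved here is impossible without a simulator: the tabular lower bound of Domingues et al. (2021), with one-hot features, is $\Omega(H^{3/2}\sqrt{dK})$ for large $K$.

**Linear-Q MDPs with Fixed Losses.** Yin et al. (2022) plan efficiently with a simulator using core sets. Weisz et al. (2023) show that a linear-Q MDP becomes a linear MDP after skipping the states where actions hardly matter, and derive a sample-efficient but computationally inefficient algorithm. Our Lemma 2.3 is a version of their structural results. The shrinking ellipsoid and the matrix-valued consistency test in our planner are also their ideas. We use these tools for arbitrary costs, inside a backward pass in the style of Bagnell et al. (2003). Lemma 3.1 is an analogue of the bounded coverability of low-rank MDPs (Xie et al., 2023).

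**Online Learning with Approximate Oracles.** Kakade et al. (2009), Garber (2017), and Hazan et al. (2018) use an approximate optimization oracle either to decompose a point into feasible decisions or to separate it from the comparators. Liu et al. (2026) apply such a Frank–Wolfe procedure to expected features in linear MDPs. Algorithm 1 applies it to the second moments of landmark weights. Our quadratic bonus is a capped version of those used for linear bandits by Bartlett et al. (2008) and Zimmert and Lattimore (2022).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\triangle(X)$ for the distributions on $X$. For vectors, matrices, and tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. We set $\|x\|_M^2=x^\top Mx$, and $\mathrm{clip}_c$ is the projection onto $[-c,c]$. All sets, functions, and policies are measurable.

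**No-Regret Learning in MDPs.** The state space $\mathcal S$ has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and the action set $\mathcal A$ has size $A\ge2$. We write $z=(s,a)$ for a state-action pair. The unknown transition $P(\cdot\mid z)$ leads from each layer to the next. A policy is a map $\pi:\mathcal S\to\triangle(\mathcal A)$. For a bounded cost $r$, let $V_r^\pi(s)$ and $Q_r^\pi(z)$ be the expected total cost of following $\pi$ from $s$ and from $z$.

In episode $k$, the agent chooses a distribution $p_k$ over policies. The adversary sees the past and $p_k$, and chooses $\ell_k:\mathcal S\times\mathcal A\to[0,1]$. The agent then executes $\pi_k\sim p_k$ and observes the pairs $z_{k,h}$ and losses $\ell_k(z_{k,h})$ on its trajectory.

**Definition 2.1 (Regret).** With $V_k^\pi=V_{\ell_k}^\pi(s_1)$, the regret is
$$\mathcal R_K=\sum_{k=1}^K V_k^{\pi_k}-\inf_\pi\sum_{k=1}^KV_k^\pi .$$

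For an oblivious adversary, $\mathbb E[\mathcal R_K]$ is the regret considered by Dai et al. (2023).

### 2.1 Linear-Q MDP and Simulator

**Definition 2.2 (Luo et al., 2021).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be known, with $\|\phi\|\le1$, and let $R=\sqrt dH$. A loss $\ell$ with values in $[0,1]$ is *admissible* if, for every policy $\pi$ and layer $h$, some $\theta$ with $\|\theta\|\le R$ satisfies $Q_\ell^\pi(z)=\phi(z)^\top\theta$ on $\mathcal S_h\times\mathcal A$. In a *linear-Q MDP*, every $\ell_k$ is admissible.

The *simulator* returns a sample of $P(\cdot\mid z)$ and no information about losses. We query it only at states that have already been seen. A policy is represented by a randomized program that may call the simulator, with fresh randomness at every use. Running time counts operations on real numbers, feature evaluations, and simulator calls.

Given $\delta\in(0,1)$, we use the parameters
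$$
\begin{gathered}
\tau=\frac1{HK},\qquad C=2dH^2A,\qquad \iota=\log\frac{48dH^3A^2}{\delta},\\
\eta=\sqrt{\frac{\iota}{5dK}},\qquad \gamma=\frac{\eta\tau^2}{25R^2},\qquad \epsilon=\frac{\gamma}{160H^2}.
\end{gathered}
$$
We assume $\iota\le dK$, since otherwise our upper bounds follow from $\mathcal R_K\le HK$. In particular, $\eta\le1/2$.

We say that a subroutine succeeds *with high probability (w.h.p.) in polynomial time* if, for any $\delta'>0$, it can be run in time $\mathrm{poly}(d,H,A,K,\log(1/\delta'))$ and fails with probability at most $\delta'$, conditionally on the past. By Hoeffding's inequality, this covers estimating the mean of a polynomially bounded random vector to inverse-polynomial accuracy. All estimates use fresh samples.

### 2.2 Active States and Lazy Policies

Fix a default action $a_0$, and let $\pi^\circ$ always play it. Let $P_j^\circ$ be the law of $s_j$ under $\pi^\circ$. For $z$ in a layer $h<j$, let $P_j(\cdot\mid z)$ be the law of $s_j$ when $z$ is followed by default actions. Put $\Delta(s,a)=\phi(s,a)-\phi(s,a_0)$.

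Let $\Theta_h$ contain every $\theta$ with $\|\theta\|\le R$ that represents $Q_\ell^\pi$ on layer $h$ for some admissible $\ell$ and some $\pi$. A state $s\in\mathcal S_h$ is *active* if $|\Delta(s,a)^\top\theta|>\tau$ for some $a$ and some $\theta\in\Theta_h$. The set $\mathcal X^*$ of active states is unknown, but it depends only on $P$, $\phi$, and $\tau$. A policy is *lazy* if it plays $a_0$ outside $\mathcal X^*$.

**Lemma 2.3 (after Weisz et al., 2023).**

(a) *For every $\pi$, some lazy $\bar\pi$ satisfies $V_\ell^{\bar\pi}(s_1)\le V_\ell^\pi(s_1)+H\tau$ for all admissible $\ell$.*

(b) *Let $h<j$ and $\theta\in\Theta_j$, and let $f_a:\mathcal S_j\to\mathbb R$ be bounded for each $a$. Then*
$$z\mapsto\int\sum_af_a(s)\Delta(s,a)^\top\theta\;P_j(ds\mid z)$$
*is a linear function of $\phi(z)$ on layer $h$.*

(c) *For $h<j$ and $E\subseteq\mathcal X^*\cap\mathcal S_j$, the probability $P_j(E\mid z)$ is a linear function of $\phi(z)$ on layer $h$.*

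Appendix A.1 contains a proof.

## 3 Reducing the State Space via Landmarks

By Lemma 2.3(a), it suffices to compete with lazy policies. One distribution per layer covers all of them.

**Lemma 3.1 (Cover).** *W.h.p. in polynomial time, one can construct polynomial-time samplers for $\rho_h\in\triangle(\mathcal S_h)$, $h\in[H]$, with the following property. For every lazy $\pi$ and every $h$, the law of $s_h$ under $\pi$ dominates a measure $\mu_h$ that has mass at least $1-\epsilon$ and satisfies $\mu_h\le C\rho_h$.*

Next, we make the one-step losses linear. Let $D=2d+1$ and
$$\psi(z)=\tfrac1{\sqrt3}\Big(1,\ \phi(z),\ \mathbb E_{s'\sim P(\cdot\mid z)}\phi(s',a_0)\Big)\in\mathbb R^D,$$
where the last block is zero in layer $H$. One simulator call gives an unbiased sample of $\psi(z)$ of norm at most $1$. Let $\theta^\circ_{k,h}$ represent $Q^{\pi^\circ}_{\ell_k}$ on layer $h$, with $\theta^\circ_{k,H+1}=0$. The Bellman equation of $\pi^\circ$ gives, on layer $h$,
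$$\ell_k(z)=\psi(z)^\top w_{k,h},\qquad w_{k,h}=\sqrt3\,(0,\theta^\circ_{k,h},-\theta^\circ_{k,h+1}),\qquad\|w_{k,h}\|\le\sqrt6R.\tag{1}$$

For a policy or mixture $p$, let $\Sigma_h^p=\mathbb E_p[\psi(z_h)\psi(z_h)^\top]$ and $\Sigma^p=(\Sigma_h^p)_{h\in[H]}$.

In each layer, draw *landmarks* $z_h^1,\dots,z_h^n$ independently from $\rho_h\times\mathrm{Unif}(\mathcal A)$. Let $x_{h,i}$ be an average of samples of $\psi(z_h^i)$ with
$$\|x_{h,i}-\psi(z_h^i)\|\le\epsilon.\tag{2}$$
For weights $q=(q_h)_h\in\triangle([n])^H$, define $\Sigma_h(q)=\sum_iq_{h,i}x_{h,i}x_{h,i}^\top$ and $\Sigma(q)=(\Sigma_h(q))_h$. Let $\mathcal Q$ be the set of $q^*\in\triangle([n])^H$ such that, for some lazy $\bar\pi$,
$$\max_{h,i}q^*_{h,i}\le\frac{4CA}{n},\qquad\|\Sigma(q^*)-\Sigma^{\bar\pi}\|\le6\sqrt H\epsilon.\tag{3}$$

**Lemma 3.2 (Landmarks).** *For a polynomial $n$, w.h.p. Eq. (2) holds and every lazy $\bar\pi$ has a $q^*$ satisfying Eq. (3).*

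Both lemmas are proved in Appendix B. Write $\mathrm{KL}(q^*\|q)=\sum_h\mathrm{KL}(q_h^*\|q_h)$. By Eq. (3), every $q^*\in\mathcal Q$ has divergence at most $H\log(4CA)$ from the uniform weights, whatever the values of $n$ and $K$. From now on, we condition on the conclusions of these two lemmas.

## 4 Realizing Landmark Weights via a Relaxed Planner

Most weights $q$ do not correspond to any policy. To match second moments, we plan with costs that are quadratic in $\psi$, and their Q-functions need not be linear. Still, we can do nearly as well as the best lazy policy.

**Lemma 4.1 (Planner).** *Let $r:\mathcal S\times\mathcal A\to[-1,1]$ admit unbiased samples in $[-1,1]$ at polynomial cost. W.h.p. in polynomial time, $\mathrm{Plan}(r)$ (Algorithm 3 in Appendix A.3) returns a policy $\pi$, executable in polynomial time, such that*
$$V_r^\pi(s_1)\le V_r^{\bar\pi}(s_1)+12H^2\epsilon\qquad\text{for every lazy }\bar\pi .$$

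The output need not be lazy. Algorithm 1 uses it either to move a mixture of policies toward $q$, or to move $q$ toward all of $\mathcal Q$.

Below, $\widetilde\Sigma^\pi$ is an estimate with $\|\widetilde\Sigma^\pi-\Sigma^\pi\|\le\epsilon$. It averages, over simulated trajectories, the symmetrized outer product of two independent samples of $\psi(z_h)$. Hence $\|\widetilde\Sigma^\pi\|\le\sqrt H$.

> **Algorithm 1: $\mathrm{Realize}(q)$**
>
> 1. Set $p=\pi^\circ$, $S=\widetilde\Sigma^{\pi^\circ}$, $\lambda=\gamma^2/(32H)$, and $\beta=\gamma/(8H)$.
> 2. While $\|S-\Sigma(q)\|>\gamma/2$:
>    - Let $W=(S-\Sigma(q))/\|S-\Sigma(q)\|$. Let $\pi=\mathrm{Plan}(r)$, where $r(z)=\psi(z)^\top W_h\psi(z)$ on layer $h$.
>    - *Mixing step.* If $\langle W,\widetilde\Sigma^\pi-\Sigma(q)\rangle\le\gamma/4$, replace $p$ by the mixture $(1-\lambda)p+\lambda\pi$, and $S$ by $(1-\lambda)S+\lambda\widetilde\Sigma^\pi$.
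>    - *Tilting step.* Otherwise, multiply each $q_{h,i}$ by $\exp(\beta x_{h,i}^\top W_hx_{h,i})$ and normalize each $q_h$.
> 3. Return $(q,p)$.

**Lemma 4.2.** *Suppose that $\mathrm{KL}(q^*\|q')\le H\log(4CA)+2HK$ for some $q^*\in\mathcal Q$. W.h.p. in polynomial time, $\mathrm{Realize}(q')$ returns $(q,p)$ such that*
$$\|\Sigma^p-\Sigma(q)\|\le\gamma\qquad\text{and}\qquad\mathrm{KL}(q^*\|q)\le\mathrm{KL}(q^*\|q')\quad\text{for all }q^*\in\mathcal Q .$$

The proofs are in Appendix C.

## 5 $\widetilde O(H\sqrt{dK})$ Regret via Exponential Weights on Landmarks

We now run one linear bandit algorithm per layer, with the landmarks as arms. The updates of different layers are coupled only through Realize.

> **Algorithm 2: Linear-Q Algorithm Using Landmarks**
>
> Construct the cover and the landmarks, and let $q_1'$ be uniform. For $k=1,\dots,K$:
>
> 1. Let $(q_k,p_k)=\mathrm{Realize}(q_k')$, and execute $\pi_k\sim p_k$.
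> 2. For each $h$, let $\widetilde\psi_{k,h}$ average $\lceil1/\gamma\rceil$ samples of $\psi(z_{k,h})$, and let $\Lambda_{k,h}=\Sigma_h(q_k)+2\gamma I$.
> 3. For each $h$ and $i$, set
> $$\widehat\ell_{k,h,i}=x_{h,i}^\top\Lambda_{k,h}^{-1}\widetilde\psi_{k,h}\,\ell_k(z_{k,h}),\qquad b_{k,h,i}=\min\big\{1,\ \eta\|x_{h,i}\|^2_{\Lambda_{k,h}^{-1}}\big\},$$
> $$g_{k,h,i}=\mathbb 1[b_{k,h,i}<1]\,\mathrm{clip}_{1/(2\eta)}(\widehat\ell_{k,h,i})-b_{k,h,i}.$$
> 4. Set $q'_{k+1,h,i}=q_{k,h,i}e^{-\eta g_{k,h,i}}/Z_{k,h}$, where $Z_{k,h}$ normalizes layer $h$.

**Theorem 5.1.** *In a linear-Q MDP with a simulator and an adaptive adversary, Algorithm 2 ensures, with probability at least $1-\delta$,*
$$\mathcal R_K\le12H\sqrt{dK\log\frac{48dH^3A^2}{\delta}}.$$
*Its running time and number of simulator calls are polynomial in $d,H,A,K$, and $\log(1/\delta)$. With $\delta=1/2$, it also ensures $\mathbb E[\mathcal R_K]=O\big(H\sqrt{dK\log(dHA)}\big)$.*

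The full proof is in Appendix D.

*Proof Sketch.* The matrix $\Sigma_h$ determines the expected loss in layer $h$ and controls the variance of the estimator. Hence the regret is, up to small terms, that of $q_k$ against some $q^*\in\mathcal Q$ on the landmarks. Realize never increases the divergence from $q^*$, so the usual potential argument applies. Each layer contributes $O(\iota/\eta)$ through the divergence and $O(\eta dK)$ through the variance and bonus. The second term has no further factor of $H$, because the estimated losses lie in $[0,1]$. ∎

**Remark 5.2.** For very large $A$, keep at each state only actions whose features form a $(\tau/R)$-net of that state's features. This leaves at most $(3RHK)^d$ actions and, by the performance difference lemma, costs at most $HK\tau=1$. Thus $\log A$ in Theorem 5.1 can be replaced by $\min\{\log A,\ d\log(3RHK)\}$.

## 6 A Matching Lower Bound

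The lower bound places independent copies of a hypercube bandit, in the style of Dani et al. (2008), in every layer. The argument is standard, but the losses must be both bounded and exactly linear, so we give it in Appendix E.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. For all $d\ge3$, $H\ge2$, $A\ge2$, $K\ge1$, and every algorithm, some linear-Q MDP with known transitions and oblivious losses forces*
$$\mathbb E[\mathcal R_K]\ge cH\min\Big\{K,\ \sqrt{dK\min\{\log A,d\}}\Big\}.$$

For these $d$ and $H$, and $dH\le A\le2^d$, the minimax expected regret is therefore $\Theta\big(H\min\{K,\sqrt{dK\log A}\}\big)$ for every $K$. For other $A$, Theorem 5.1 and Remark 5.2 are tight up to factors logarithmic in $dHK$.

## 7 Conclusion

With a simulator, adversarial linear-Q MDPs have the same regret, up to logarithmic factors, as $H$ separate linear bandits. A polynomial-time algorithm attains it.

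Several questions remain. For small $A$, our bounds differ by a factor of up to $\sqrt{\log(dH)}$. The running time has a large degree, which we have not tried to reduce. The analysis also uses exact realizability, and it would be useful to allow misspecification.

# Supplementary Materials

## A Auxiliary Lemmas and Omitted Algorithms

### A.1 Structure of Linear-Q MDPs

We use the performance difference lemma (Kakade and Langford, 2002): for any bounded cost $r$ and policies $\pi,\bar\pi$,
$$V_r^\pi(s_1)-V_r^{\bar\pi}(s_1)=\sum_{h=1}^H\mathbb E_{\bar\pi}\big[V_r^\pi(s_h)-Q_r^\pi(z_h)\big].\tag{4}$$

*Proof of Lemma 2.3.* (a) Let $\bar\pi$ follow $\pi$ on $\mathcal X^*$ and play $a_0$ elsewhere. In Eq. (4), the conditional mean of a term is zero at an active state. At any other state it equals $\sum_a\pi(a\mid s)\Delta(s,a)^\top\theta$ for some $\theta\in\Theta_h$, which is at least $-\tau$.

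(b) By linearity, it suffices to treat a single action $a$ with $0\le f_a\le1$. Let $\theta$ represent $Q_\ell^\pi$ on layer $j$. Let $\pi'$ play $a_0$ in layers $1,\dots,j$ and follow $\pi$ afterwards. Let $\pi''$ differ from $\pi'$ only in layer $j$, where it plays $a$ with probability $f_a(s)$ and $a_0$ otherwise. The integral equals $Q_\ell^{\pi''}(z)-Q_\ell^{\pi'}(z)$, which is linear because $\ell$ is admissible.

(c) Choose a basis $\theta_1,\dots,\theta_t\in\Theta_j$ of the span of $\Theta_j$. Since $\Theta_j$ is bounded, the coordinate vectors of its elements have $\ell_1$-norm at most some finite $B>0$. So every $s\in E$ has a pair $(a,i)$ with $|\Delta(s,a)^\top\theta_i|\ge\tau/B$. For the first such pair, set $f_{a,i}(s)=1/(\Delta(s,a)^\top\theta_i)$, and set all other values of these functions to zero. They are bounded, and $\mathbb 1_E(s)=\sum_{a,i}f_{a,i}(s)\Delta(s,a)^\top\theta_i$. Now apply (b) to each $i$. ∎

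### A.2 Cores

A *core* $\mathcal C$ is a list of at most $d$ pairs in one layer with linearly independent features. It *spans* a state $s$ if every $z=(s,a)$ satisfies
$$\phi(z)=\sum_{c\in\mathcal C}\alpha_c(z)\phi(c)\quad\text{with}\quad|\alpha_c(z)|\le2 .$$
The coefficients are unique. Given finitely many vectors, one can find in polynomial time a linearly independent subset that expresses all of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008, applied within their span). So, given finitely many states, we can compute a core of pairs at those states that spans them all.

The next lemma is the sample compression argument of Littlestone and Warmuth (1986).

**Lemma A.1.** *Fix a set of states $B(\mathcal C)$ for every core $\mathcal C$, and then draw $m>d$ states independently from $\nu$. With probability at least $1-(mA+1)^de^{-(m-d)\xi}$, the following holds. If $\mathcal C$ consists of pairs at sampled states and $B(\mathcal C)$ contains no sampled state, then $\nu(B(\mathcal C))\le\xi$.*

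*Proof.* There are at most $(mA+1)^d$ lists of at most $d$ (sample index, action) pairs. Fix one, and condition on the samples it uses. If $\nu(B(\mathcal C))>\xi$, the other samples all miss $B(\mathcal C)$ with probability at most $e^{-(m-d)\xi}$. Take a union bound. ∎

### A.3 The Planner

The planner maintains positive definite matrices $\Gamma_h$. For $s\in\mathcal S_h$, let $\Delta(s)$ be the vector $\Delta(s,a)$ of largest $\Gamma_h^{-1}$-norm, with ties broken in a fixed order. Define
$$\mathcal X=\bigcup_h\big\{s\in\mathcal S_h:\|\Delta(s)\|_{\Gamma_h^{-1}}>\tau\big\},\qquad M(s)=\frac{\Delta(s)\Delta(s)^\top}{\|\Delta(s)\|^2_{\Gamma_h^{-1}}}\quad\text{for }s\in\mathcal X\cap\mathcal S_h,$$
and $M(s)=0$ outside $\mathcal X$. Then $\langle\Gamma_h^{-1},M(s)\rangle=\mathbb 1[s\in\mathcal X]$ and $\|M(s)\|\le4/\tau^2$.

Let $L=2dR^2/\epsilon^2$ and $\bar Y=24dH/\tau^2$. Let $T$ be the largest integer $t$ with
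$$2^t\le(1+2R^2L\bar Y^2t)^d .\tag{5}$$
Then $1\le T=O(d\log(dHK/\epsilon))$. Put $\kappa=\epsilon/(6d^{3/2}R^2\sqrt T)$.

> **Algorithm 3: $\mathrm{Plan}(r)$**
>
> Set $\Gamma_h=I/(2R^2)$ for all $h$. A *pass* defines a policy $\pi$ for $h=H,\dots,1$ by the following steps. Return $\pi$ when a pass is completed.
>
> 1. Draw $m$ states from $\rho_h$, where $m$ suffices for Lemma A.1 with $\xi=\epsilon/C$. Compute a core $\mathcal C$ of pairs at these states that spans them.
> 2. On layers $j>h$, let $u(s)=V_r^\pi(s)-Q_r^\pi(s,a_0)$ and
> $$U_j(z)=\int u(s)M(s)\,P_j(ds\mid z).$$
> For every pair $z$ at a sampled state and every $j>h$, compute an empirical average $\widetilde U_j(z)$ with $\|\widetilde U_j(z)-U_j(z)\|\le\kappa$. One sample uses a default rollout to layer $j$, followed by two rollouts that estimate $u$ without bias.
> 3. Let $Y_j(z)=\widetilde U_j(z)-\sum_c\alpha_c(z)\widetilde U_j(c)$. If $|\langle\Gamma_j^{-1},Y_j(z)\rangle|>\epsilon$ for some such $z$ and $j$, make one *cut*: replace $\Gamma_j$ by $\Gamma_j+LY_j(z)^2$, and start a new pass.
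> 4. Otherwise, let $F(z)=\sum_c\alpha_c(z)\sum_{j>h}\langle\Gamma_j^{-1},\widetilde U_j(c)\rangle$ at spanned states. Define $\pi$ at $s\in\mathcal S_h$ by the following program.
>    - If $s\notin\mathcal X$ or $s$ is not spanned, play $a_0$.
>    - Otherwise, estimate each $Q_r^{\pi^\circ}(s,a)$ by the average $\widetilde Q(s,a)$ of $\lceil(AH/\epsilon)^2\rceil$ fresh default rollouts. Play a minimizer of $\widetilde Q(s,a)+F(s,a)$.

## B Omitted Proofs in Section 3 (Cover and Landmarks)

### B.1 Constructing the Cover

*Proof of Lemma 3.1.* For $j=1,\dots,H$, define the measure
$$\sigma_j=P_j^\circ+2\sum_{h<j}\sum_{c\in\mathcal C_h}P_j(\cdot\mid c),$$
whose mass is at most $2dH$. Sample states from its normalization, and compute from them a core $\mathcal C_j$ that spans the samples. Apply Lemma A.1, with $B(\mathcal C)$ the set of states that $\mathcal C$ does not span. With polynomially many samples, w.h.p.
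$$\sigma_j(\text{states not spanned by }\mathcal C_j)\le\epsilon/H\qquad\text{for all }j.\tag{6}$$

Let $\rho_j$ be the normalization of
$$\bar\rho_j=P_j^\circ+\sum_{h<j}\sum_a\int P_j(\cdot\mid s,a)\,\sigma_h(ds).$$
The mass of $\bar\rho_j$ is at most $1+2dHA(H-1)\le C$, so $\bar\rho_j\le C\rho_j$. All these measures are mixtures of rollouts with known weights, so they can be sampled.

Fix a lazy $\pi$. Let $G_j$ be the event that every active state visited before layer $j$ is spanned by the core of its layer. Put $\mu_j(E)=\Pr_\pi(s_j\in E,\ G_j)$.

Split this event according to the last layer $h<j$ in which the state is active, if there is one. All actions after that layer and before layer $j$ equal $a_0$. Therefore
$$\mu_j(E)\le P_j^\circ(E)+\sum_{h<j}\mathbb E_\pi\big[\mathbb 1[G_{h+1},\ s_h\in\mathcal X^*]\,P_j(E\mid z_h)\big].\tag{7}$$

First let $E\subseteq\mathcal X^*$. On the event in the $h$-th term, $s_h$ is spanned, so Lemma 2.3(c) gives
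$$P_j(E\mid z_h)=\sum_{c\in\mathcal C_h}\alpha_c(z_h)P_j(E\mid c)\le2\sum_{c\in\mathcal C_h}P_j(E\mid c).$$
Hence $\mu_j\le\sigma_j$ on $\mathcal X^*$. The probability of $G_j\setminus G_{j+1}$ is the $\mu_j$-measure of the active unspanned states, which is at most $\epsilon/H$ by Eq. (6). So every $\mu_j$ has mass at least $1-\epsilon$.

Now let $E$ be arbitrary. The $h$-th term of Eq. (7) is at most
$$\sum_a\int_{\mathcal X^*}P_j(E\mid s,a)\,\mu_h(ds)\le\sum_a\int P_j(E\mid s,a)\,\sigma_h(ds).$$
Thus $\mu_j\le\bar\rho_j\le C\rho_j$. The event in Eq. (6) does not depend on $\pi$, so this holds for all lazy policies at once. ∎

### B.2 Representing Lazy Policies by Landmarks

*Proof of Lemma 3.2.* Eq. (2) holds w.h.p. by Hoeffding's inequality. Fix $h$. The set $\{\Sigma_h^\pi:\pi\text{ lazy}\}$ lies in the unit ball of $\mathbb R^{D^2}$, so it contains an $\epsilon$-net of size at most $(3/\epsilon)^{D^2}$.

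Fix a lazy $\pi$ representing a point of the net, and let $\mu(ds,a)=\mu_h(ds)\pi(a\mid s)$. This measure has mass at least $1-\epsilon\ge1/2$. It has a density $f\le CA$ with respect to $\rho_h\times\mathrm{Unif}(\mathcal A)$.

For the analysis only, accept each landmark $z_h^i$ independently with probability $f(z_h^i)/(CA)$. By a Chernoff bound, at least $n/(4CA)$ landmarks are accepted, except with probability $e^{-n/(16CA)}$.

Given the accepted indices, the accepted landmarks are independent draws from the normalization of $\mu$. By entrywise Hoeffding bounds, their average of $\psi\psi^\top$ is within $\epsilon$ of its mean, except with probability $2D^2\exp(-n\epsilon^2/(8CAD^2))$. That mean is within $2\epsilon$ of $\Sigma_h^\pi$, since the law of $z_h$ dominates $\mu$ and exceeds it by mass at most $\epsilon$.

For a polynomial $n$, a union bound makes these statements hold w.h.p. for all layers and net points. Given any lazy $\bar\pi$, let $q_h^*$ be uniform on the accepted landmarks of the net point closest to $\Sigma_h^{\bar\pi}$. Then $q_{h,i}^*\le4CA/n$. Replacing $\psi(z_h^i)$ by $x_{h,i}$ changes an outer product by at most $2\epsilon$. Adding the errors from the net, the missing mass, the sampling, and this replacement gives
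$$\|\Sigma_h(q^*)-\Sigma_h^{\bar\pi}\|\le\epsilon+2\epsilon+\epsilon+2\epsilon=6\epsilon .$$
Summing the squares over $h$ proves Eq. (3). ∎

## C Omitted Proofs in Section 4 (Planning and Realization)

### C.1 Analysis of the Planner

*Proof of Lemma 4.1.* We drop the subscript $r$.

**Step 1: Each layer has at most $T$ cuts.** Samples of $u$ are bounded by $2H$. So each $Y=Y_j(z)$ is symmetric, with $\|Y\|\le(1+2d)\cdot8H/\tau^2\le\bar Y$. We always have $\Gamma_j^{-1}\preceq2R^2I$. At a cut, Cauchy–Schwarz gives
$$\epsilon^2<\langle\Gamma_j^{-1},Y\rangle^2\le\|\Gamma_j^{-1/2}\|^2\,\|\Gamma_j^{-1/2}Y\|^2\le2dR^2\,\mathrm{Tr}\big(\Gamma_j^{-1/2}Y^2\Gamma_j^{-1/2}\big).$$
Since $\det(I+N)\ge1+\mathrm{Tr}\,N$ for $N\succeq0$, the cut at least doubles $\det\Gamma_j$. After $t$ cuts, $\Gamma_j\preceq(1/(2R^2)+tL\bar Y^2)I$. Hence $t$ satisfies Eq. (5), and $t\le T$.

There are thus at most $HT+1$ passes. The program in line 4 uses only default rollouts and never calls $\pi$. So one rollout of $\pi$ has polynomial cost, and the whole algorithm runs in polynomial time. W.h.p., all estimates $\widetilde U_j$ are accurate and all applications of Lemma A.1 below succeed. We assume this from now on.

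**Step 2: $\mathcal X^*\subseteq\mathcal X$ at all times.** Fix $\theta\in\Theta_j$. On $\mathcal X$, the $i$-th coordinate of $u(s)M(s)\theta$ is
$$\frac{u(s)\Delta(s)_i}{\|\Delta(s)\|^2_{\Gamma_j^{-1}}}\;\Delta(s)^\top\theta ,$$
and it is zero elsewhere. The fraction is bounded, so Lemma 2.3(b) shows that $U_j(z)\theta$ is linear in $\phi(z)$. Hence $\big(U_j(z)-\sum_c\alpha_c(z)U_j(c)\big)\theta=0$, which gives $\|Y_j(z)\theta\|\le(1+2d)\kappa R\le3d\kappa R$. Therefore
$$\|\theta\|_{\Gamma_j}^2\le\tfrac12+TL(3d\kappa R)^2=1 .$$
For $s\in\mathcal S_j\setminus\mathcal X$, it follows that $|\Delta(s,a)^\top\theta|\le\|\Delta(s,a)\|_{\Gamma_j^{-1}}\le\tau$. So $s$ is not active.

**Step 3: The fit is accurate on the cover.** Consider layer $h$ of a pass. Unrolling the identity $Q^\pi(z)=r(z)+\mathbb E[u(s')+Q^\pi(s',a_0)\mid z]$ gives
$$f(z):=Q^\pi(z)-Q^{\pi^\circ}(z)=\sum_{j>h}\int u(s)P_j(ds\mid z)=\sum_{j>h}\langle\Gamma_j^{-1},U_j(z)\rangle .$$
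The last equality holds because $\pi$ plays $a_0$ outside $\mathcal X$, so $u$ vanishes there.

The function $f$ is determined before line 1 draws its samples. Let $B(\mathcal C)$ consist of the states not spanned by $\mathcal C$, together with the spanned states that have a pair $z$ with
$$\Big|f(z)-\sum_c\alpha_c(z)f(c)\Big|>2H\epsilon .$$

Estimation errors change $\langle\Gamma_j^{-1},Y_j(z)\rangle$ by at most $(1+2d)\kappa\|\Gamma_j^{-1}\|\le6d^{3/2}R^2\kappa\le\epsilon$. So if line 3 makes no cut, $B(\mathcal C)$ contains no sampled state. Lemma A.1 then gives $\rho_h(B(\mathcal C))\le\epsilon/C$.

The same error bound gives $|F(z)-\sum_c\alpha_c(z)f(c)|\le H\epsilon$ at spanned states. Hence $|F-f|\le3H\epsilon$ at all states outside $B(\mathcal C)$.

**Step 4: Comparison with a lazy policy.** Apply Eq. (4) to the output $\pi$ and a lazy $\bar\pi$. There are three cases for a state $s$ in layer $h$.

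- If $s\notin\mathcal X$, both policies play $a_0$ by Step 2, and the term is zero.
- If $s\in\mathcal X\setminus B(\mathcal C)$, then $\pi$ minimizes $\widetilde Q+F$. We have $\mathbb E\max_a|\widetilde Q(s,a)-Q^{\pi^\circ}(s,a)|\le\epsilon$, so $V^\pi(s)-\min_aQ^\pi(s,a)\le2(\epsilon+3H\epsilon)\le8H\epsilon$.
- Otherwise $s\in B(\mathcal C)$, and the term is at most $2H$. By Lemma 3.1, $\bar\pi$ reaches $B(\mathcal C)$ with probability at most $C\rho_h(B(\mathcal C))+\epsilon\le2\epsilon$.

Each layer thus contributes at most $12H\epsilon$. ∎

### C.2 Analysis of the Realization Procedure

*Proof of Lemma 4.2.* The cost in Algorithm 1 has the unbiased sample $\psi_1^\top W_h\psi_2\in[-1,1]$, where $\psi_1,\psi_2$ are independent samples of $\psi(z)$. Also, $V_r^\pi(s_1)=\langle W,\Sigma^\pi\rangle$. Suppose that all planner calls and estimates so far have succeeded.

Consider a mixing step, and let $e=S-\Sigma(q)$. We have $\|e\|>\gamma/2$ and $\langle W,\widetilde\Sigma^\pi-S\rangle\le\gamma/4-\|e\|\le-\gamma/4$. Hence
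$$\|e+\lambda(\widetilde\Sigma^\pi-S)\|^2\le\|e\|^2-\frac{\lambda\gamma^2}4+4H\lambda^2=\|e\|^2-\frac{\gamma^4}{256H}.$$
As $\|e\|^2\le4H$, there are at most $1024H^2/\gamma^4$ consecutive mixing steps.

Now consider a tilting step. Take any $q^*\in\mathcal Q$, with its lazy policy $\bar\pi$. Eq. (3), Lemma 4.1, and $19H^2\epsilon\le\gamma/8$ give
$$\langle W,\Sigma(q^*)\rangle\ge\langle W,\Sigma^{\bar\pi}\rangle-6\sqrt H\epsilon\ge\langle W,\widetilde\Sigma^\pi\rangle-19H^2\epsilon\ge\langle W,\Sigma(q)\rangle+\frac\gamma8 .$$
By Hoeffding's lemma, the step changes $\mathrm{KL}(q^*\|q)$ by
$$-\beta\langle W,\Sigma(q^*)\rangle+\sum_h\log\sum_iq_{h,i}e^{\beta x_{h,i}^\top W_hx_{h,i}}\le-\frac{\beta\gamma}8+\frac{H\beta^2}2=-\frac{\gamma^2}{128H}.$$
This proves the claim about divergences. It also bounds the number of tilting steps by $128H^2(\log(4CA)+2K)/\gamma^2$.

So the loop ends within a fixed polynomial number of iterations unless one of those iterations fails. We stop it at that number in any case and take a union bound. When the loop ends normally, $\|S-\Sigma^p\|\le\epsilon$ by convexity, so $\|\Sigma^p-\Sigma(q)\|\le\gamma/2+\epsilon\le\gamma$. ∎

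## D Omitted Proofs in Section 5 (Linear-Q Algorithm Using Landmarks)

Let $\ell_{k,h}\in[0,1]^n$ have entries $\ell_{k,h,i}=\ell_k(z_h^i)$. Let $\mathbb E_k$ condition on everything before the draw of $\pi_k$, including $\ell_k$.

### D.1 Proof of Main Theorem

*Proof of Theorem 5.1.* For every $q^*$, line 4 of Algorithm 2 gives
$$\mathrm{KL}(q^*\|q'_{k+1})-\mathrm{KL}(q^*\|q_k)=\sum_h\big(\eta\langle q_h^*,g_{k,h}\rangle+\log Z_{k,h}\big).\tag{8}$$
Since $|\eta g_{k,h,i}|\le1/2+\eta\le1$, this is at most $2H$. The initial divergence of each $q^*\in\mathcal Q$ is at most $H\log(4CA)$, and $\mathcal Q$ is nonempty because $\pi^\circ$ is lazy. By induction, the hypothesis of Lemma 4.2 holds in each episode as long as the earlier calls succeeded.

Let $\mathcal E$ be the event that Lemmas 3.1 and 3.2 and all $K$ calls of Realize succeed. Choose the sample sizes so that $\Pr(\mathcal E)\ge1-\delta/(2K)$. The total running time is polynomial.

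**Concentration.** We claim that, outside an event of probability $\delta/2$, the event $\mathcal E$ implies the following for all $h$:
$$\sum_k\big(\log Z_{k,h}+\eta\langle q_{k,h},\ell_{k,h}\rangle\big)\le\eta K\tau+10\eta^2dK+\log\frac{6H}\delta,\tag{9}$$
$$\frac1n\sum_i\exp\Big(\eta\sum_k(g_{k,h,i}-\ell_{k,h,i}-\tau)\Big)\le\frac{6H}\delta,\tag{10}$$
$$\sum_k\big(V_k^{\pi_k}-\mathbb E_kV_k^{\pi_k}\big)\le H\sqrt{K\iota/2}.\tag{11}$$

To see this, stop just before the first episode in which a preceding subroutine has failed. Whether this has happened is determined before $\pi_k$ is drawn. By Lemma D.1 below, the stopped products over $k$ of
$$Z_{k,h}\,e^{\eta\langle q_{k,h},\ell_{k,h}\rangle-\eta\tau-10\eta^2d}\qquad\text{and of}\qquad e^{\eta(g_{k,h,i}-\ell_{k,h,i}-\tau)}$$
are nonnegative supermartingales starting at $1$. By Markov's inequality, Eqs. (9) and (10) each fail with probability at most $\delta/(6H)$ per layer. By the Azuma–Hoeffding inequality, Eq. (11) fails with probability at most $\delta/6$. This proves the claim.

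**Regret on the landmarks.** Assume $\mathcal E$ and Eqs. (9)–(11), and take any $q^*\in\mathcal Q$. Jensen's inequality, the bound $q^*_{h,i}\le4CA/n$, and Eq. (10) give
$$\eta\sum_k\langle q_h^*,g_{k,h}-\ell_{k,h}\rangle\le\eta K\tau+\log\frac{24HCA}\delta=\eta K\tau+\iota.\tag{12}$$
Summing Eq. (8) over $k$ and using Lemma 4.2 gives
$$0\le H\log(4CA)+\sum_{k,h}\big(\eta\langle q_h^*,g_{k,h}\rangle+\log Z_{k,h}\big).$$
Insert Eqs. (9) and (12). Since $\log(4CA)+\log(6H/\delta)=\iota$ and $HK\tau=1$, we obtain
$$\sum_{k,h}\langle q_{k,h}-q_h^*,\ell_{k,h}\rangle\le\frac{2H\iota}\eta+10\eta dHK+2.\tag{13}$$

**Regret in the MDP.** The first coordinate of every $\psi(z)$ and $x_{h,i}$ is $1/\sqrt3$. So the first moments under $p$ and under $q$ are $\sqrt3$ times the first columns of $\Sigma_h^p$ and $\Sigma_h(q)$. If $\|\Sigma^p-\Sigma(q)\|\le\gamma$, Eqs. (1) and (2) therefore give
$$\big|\mathbb E_p\,\ell_k(z_h)-\langle q_h,\ell_{k,h}\rangle\big|\le\sqrt6R(\sqrt3\gamma+\epsilon)\le5R\gamma\le\tau.\tag{14}$$

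Take any policy $\pi$, possibly chosen in hindsight. Let $\bar\pi$ be its lazy version from Lemma 2.3(a), and let $q^*$ represent $\bar\pi$ as in Lemma 3.2. Eq. (14) applies to $(q_k,p_k)$. It also applies to $(q^*,\bar\pi)$, because $6\sqrt H\epsilon\le\gamma$. These two uses and Lemma 2.3(a) each cost at most $HK\tau=1$. Together with Eqs. (11) and (13), this gives
$$\mathcal R_K\le\frac{2H\iota}\eta+10\eta dHK+H\sqrt{K\iota/2}+5.\tag{15}$$
The first two terms sum to $4\sqrt5\,H\sqrt{dK\iota}$. Since $\iota\ge\log192>5$, we have $5\le\sqrt{5\iota}$. As $5\sqrt5+1/\sqrt2<12$, the high-probability bound follows.

**Expected regret.** Run the algorithm with $\delta=1/2$. The concentration step can be applied at any level $\delta'\in(0,1)$ without changing the algorithm. So on $\mathcal E$, outside an event of probability $\delta'/2$, Eq. (15) holds with the same $\eta$ and with $\iota$ replaced by $\log(48dH^3A^2/\delta')$. Integrating this tail gives $O(H\sqrt{dK\log(dHA)})$. The complement of $\mathcal E$ adds at most $HK/(4K)\le H$. ∎

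### D.2 Bounding the Exponential Moments

**Lemma D.1.** *If Eq. (2) holds and $\|\Sigma^{p_k}-\Sigma(q_k)\|\le\gamma$, then for all $h$ and $i$,*
$$\mathbb E_k\,e^{\eta g_{k,h,i}}\le e^{\eta(\ell_{k,h,i}+\tau)},\qquad\mathbb E_kZ_{k,h}\le\exp\big(-\eta\langle q_{k,h},\ell_{k,h}\rangle+\eta\tau+10\eta^2d\big).$$

*Proof.* Drop the indices $k,h$, and write $\Sigma=\Sigma_h^{p_k}$. Since $\widetilde\psi$ averages at least $1/\gamma$ samples of norm at most $1$,
$$\mathbb E_k[\widetilde\psi\widetilde\psi^\top]\preceq\Sigma+\gamma I\preceq\Lambda\preceq\Sigma+3\gamma I .$$
Hence $\mathbb E_k\widehat\ell_i^{\,2}\le\|x_i\|^2_{\Lambda^{-1}}$.

Let $N=\Lambda-\Sigma$. Since $0\preceq N\preceq\Lambda$, we have $N\Lambda^{-1}N\preceq N\preceq3\gamma I$. By Eq. (1),
$$\mathbb E_k\widehat\ell_i=x_i^\top\Lambda^{-1}\Sigma w=x_i^\top w-x_i^\top\Lambda^{-1}Nw .$$

Suppose first that $b_i<1$. Then $\|x_i\|_{\Lambda^{-1}}\le\eta^{-1/2}$ and $\eta\,\mathbb E_k\widehat\ell_i^{\,2}\le b_i$. Moreover,
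$$|\mathbb E_k\widehat\ell_i-\ell_i|\le\sqrt6R\big(\epsilon+\sqrt{3\gamma/\eta}\big)\le5R\sqrt{\gamma/\eta}=\tau .$$

Every real $t$ satisfies $\exp(\mathrm{clip}_{1/2}(t))\le1+t+t^2$. This is standard for $|t|\le1/2$ and follows by monotonicity for $t>1/2$. For $t<-1/2$, it follows from $1+t+t^2\ge3/4>e^{-1/2}$. Applying it with $t=\pm\eta\widehat\ell_i$ gives
$$\mathbb E_k\exp\big(\pm\eta\,\mathrm{clip}_{1/(2\eta)}(\widehat\ell_i)\big)\le\exp\big(\eta(\pm\ell_i+\tau+b_i)\big).$$
Therefore
$$\mathbb E_ke^{\eta g_i}\le e^{\eta(\ell_i+\tau)},\qquad\mathbb E_ke^{-\eta g_i}\le e^{\eta(2b_i-\ell_i+\tau)}.\tag{16}$$
If $b_i=1$, then $g_i=-1$, and Eq. (16) holds because $0\le\ell_i\le1$. This proves the first claim.

For the second, note that $|\eta(2b_i-\ell_i)|\le2\eta\le1$ and $\langle q,b\rangle\le\eta\,\mathrm{Tr}(\Lambda^{-1}\Sigma_h(q))\le\eta D$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
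$$\mathbb E_kZ\le e^{\eta\tau}\big(1-\eta\langle q,\ell\rangle+2\eta^2D+4\eta^2\big).$$
The claim follows from $2D+4=4d+6\le10d$. ∎

## E Omitted Proofs in Section 6 (Lower Bound)

*Proof of Theorem 6.1.* Let
$$m=\min\{\lfloor\log_2A\rfloor,\ d-1\},\qquad J=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad\omega=\min\Big\{\frac1{4m},\ \frac1{4\pi}\sqrt{\frac JK}\Big\}.$$

**The instance.** Label the actions by vectors in $\{\pm1\}^m$, using every vector at least once. Each layer $h\ge2$ has states $(h,y)$, $y\in[J]$, and the next state is uniform whatever the action. The features, padded with zeros, are
$$\phi((h,y),a)=\tfrac1{\sqrt2}\big(1,\ e_y\otimes a/\sqrt m\big),\qquad\phi(s_1,a)=\tfrac1{\sqrt2}(1,0).$$

Draw independent uniform vectors $v_{h,y}\in\{\pm1\}^m$. Draw independent noises $\xi_{k,h}$ with density $f(t)=4\cos^2(2\pi t)$ on $[-\frac14,\frac14]$. The loss is zero at $s_1$, and
$$\ell_k((h,y),a)=\tfrac12+\xi_{k,h}+\omega\langle a,v_{h,y}\rangle\in[0,1].$$

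In a layer $h\ge2$, every Q-function equals $\omega\langle a,v_{h,y}\rangle$ plus a constant in $[0,H]$. In layer $1$, it is a constant in $[0,H]$. So it is linear in $\phi$, with
$$\|\theta\|^2\le2H^2+2\omega^2m^2J\le2H^2+d/8\le dH^2 .$$
The losses are thus admissible. The transition does not depend on $v$, so the simulator gives no information about it.

**Testing one sign.** Since $\int((\sqrt f)')^2=4\pi^2$, we have $\int(\sqrt{f(x)}-\sqrt{f(x-t)})^2\,dx\le4\pi^2t^2$. So the Hellinger affinity between $f$ and its shift by $t$ is at least $1-2\pi^2t^2$.

Fix $(h,y,i)$ and all signs other than $v_{h,y,i}$. Flipping this sign shifts one observation by $\pm2\omega$, and only in episodes that visit $(h,y)$. Such a visit has probability $1/J$, independently of the past. So, given any past, the two laws of an episode have affinity at least
$$1-8\pi^2\omega^2/J\ge1-1/(2K).$$

By induction, the two laws of the history up to any episode have affinity at least $(1-1/(2K))^K\ge1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, which is at least $1/8$. Drawing $a\sim\pi_k(\cdot\mid(h,y))$ and guessing $-a_i$ is such a test. Therefore
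$$\mathbb E\big[\pi_k(\{a:a_i=v_{h,y,i}\}\mid(h,y))\big]\ge\tfrac1{16}.$$

**The regret.** Compare with the policy that plays $-v_{h,y}$ at $(h,y)$. This gives
$$\mathbb E[\mathcal R_K]\ge\frac{2\omega}J\sum_{k=1}^K\sum_{h=2}^H\sum_{y=1}^J\sum_{i=1}^m\frac1{16}=\frac{K(H-1)m\omega}8 .$$
Since $m^2J\ge m(d-1)/2$, the right-hand side is $\Omega(H\min\{K,\sqrt{dKm}\})$. The losses were drawn independently of the algorithm, so some fixed loss sequence attains this bound. ∎
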